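# The Minimax Error of Negative Mining from an Index with Bounded Logit Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual encoders are often trained with negatives that an index proposes and the encoder then re-scores. Monath et al. (2023) build an index whose logits are accurate to within $\pm a$ and correct its proposals with Metropolis-Hastings. We determine how far this correction step can be improved. Fix $\kappa=e^{2a}>1$. With $s$ calls to the target encoder, the smallest worst-case total variation distance from the softmax is $\Theta(e^{-\rho(\kappa)s})$, with constants depending only on $\kappa$. The exponent $\rho$ is explicit and changes form at $\kappa=9$. It exceeds the worst-case exponent of Metropolis-Hastings by a factor that lies strictly between 1 and 8, and tends to 8 as $\kappa\to\infty$. The optimal sampler needs one batch of proposals and a lookup table. The lower bound covers all adaptive samplers and all gradient estimators of bounded norm. The same exponent is attainable for any fixed number of jointly sampled negatives, and without knowing $a$.

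## 1 INTRODUCTION

A dual encoder scores a query against a target by the inner product of their embeddings. The gradient of its cross-entropy loss contains an expectation over the softmax on all targets, and only a few targets can be encoded in one training step. DyNNIBAL (Monath et al., 2023) therefore draws proposals from a tree of cached embeddings and corrects them with a Metropolis-Hastings chain. If the tree's logits are accurate to within $\pm a$, its analysis bounds the error of a chain of length $s$ by $e^{-(s-1)/\kappa}$, where $\kappa=e^{2a}$. Its bound on gradient bias follows from this.

There is reason to expect this to be nearly optimal. Suppose we know only that the ratio of target to proposal is at most $\gamma$. Then the minimax error of selecting one of $s$ proposals is exactly $(1-1/\gamma)^s$, and Metropolis-Hastings attains it (Shin et al., 2026; Kurennoy et al., 2026). Two features of an index change the problem.

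**Two-sided errors.** An index bounds the importance weights from below as well as from above. This excludes the known hard instances, in which most proposals have negligible weight.

**An unknown partition function.** Under two-sided bounds, $\lceil\kappa\rceil$ encoder calls would give an exact sample if the partition function were known (Remark 1). Lower bounds that count missing candidates therefore say nothing here. The error comes entirely from not knowing how to normalize.

We obtain the following results, each for fixed $\kappa>1$ and in the worst case over logit errors in $[-a,a]$.

**A faster sampler.** We generalize rejection sampling by allowing its failure probability to be a signed polynomial. A Chebyshev choice gives error $O(e^{-\rho(\kappa)s})$ while keeping every selection probability nonnegative (§3.2).

**A matching lower bound.** Every adaptive sampler has error $\Omega(e^{-\rho(\kappa)s})$, already with $O(s^2)$ targets in two dimensions (§3.3). The bounds thus match up to a constant factor in the error itself. They also give the optimal bias of bounded gradient estimators (§3.4).

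**A factor of eight.** The Metropolis-Hastings exponent is $\log\frac{\kappa}{\kappa-1}\sim1/\kappa$, while $\rho(\kappa)\sim8/\kappa$. In the limit of small error, the number of encoder calls can be cut by a factor that approaches 8 for coarse indexes and never reaches it (§3.5).

**No need for a known bound.** One sampler attains the exponent $\rho(\kappa)$ for all $\kappa$ simultaneously (§4).

## 2 BACKGROUND

Fix a query $x$ and a finite set of targets $\mathcal Y$. The encoders $f_\theta,f_\phi$ produce unit vectors. At inverse temperature $\beta$, the logits and softmax are
$$g(y)=\beta\langle f_\theta(x),f_\phi(y)\rangle,\qquad P(y)=e^{g(y)}/Z .$$
The expensive part of the loss gradient is $\nabla\log Z=\mathbb E_P[\nabla g(y)]$. Following Monath et al. (2023), we take the encoders to be Lipschitz in their parameters, with $\|\nabla g(y)\|\le\beta M$.

An index supplies approximate logits $\hat g$ and samples from $Q(y)\propto e^{\hat g(y)}$.

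**Assumption 1 (Bounded Logit Error).** For some $a>0$, $|g(y)-\hat g(y)|\le a$ for all $y$. We write $\kappa=e^{2a}$.

Replacing targets by cluster representatives within distance $b^\ell$ gives $a=\beta b^\ell$ (Monath et al., 2023, §3.3). If the embeddings have moved by at most $r$ since they were cached, this adds $\beta r$. Under Assumption 1,
$$P\propto wQ,\qquad w(y)=e^{g(y)-\hat g(y)+a}\in[1,\kappa].$$

**Definition 1 ($s$-Call Algorithm).** An $s$-call algorithm has free access to $a$, the query embedding, the cached embeddings and the index. It may evaluate the target encoder and its gradient on at most $s$ targets, chosen adaptively and at random. It has no other information about the current target embeddings. A *sampler* returns $m\le s$ targets from among those it evaluated. Its *error* is the total variation distance of its output from $P^{\otimes m}$.

A returned target must be encoded anyway to compute its gradient, so the last restriction costs nothing in training. Logarithms are natural, and $b_{s,j}(p)=\binom sjp^j(1-p)^{s-j}$.

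## 3 OPTIMAL SAMPLES FROM THE SOFTMAX DISTRIBUTION

We first reduce sampling to a problem in one variable, and then bound the value of that problem from both sides. All propositions are proved in the Supplement.

### 3.1 Sampling with a Lookup Table

Suppose that every weight is either $1$ (*light*) or $\kappa$ (*heavy*). If a proposal is heavy with probability $p$, then the mean weight and the softmax probability of a heavy target are
$$W(p)=1+(\kappa-1)p,\qquad F(p)=\frac{\kappa p}{W(p)} .$$
Randomized rounding turns every instance into one of this kind.

**Definition 2 (Table).** A table $c$ assigns to each $j\in\{0,\dots,s\}$ a probability vector $(c_{j,i})_{i=0}^m$, supported on those $i$ with $i\le j$ and $m-i\le s-j$. Let
$$\operatorname{err}(c)=\max_{p\in[0,1]}\frac12\sum_{i=0}^m\Big|\sum_{j=0}^s c_{j,i}\,b_{s,j}(p)-b_{m,i}(F(p))\Big|,$$
and let $\epsilon_{s,m}(\kappa)=\min_c\operatorname{err}(c)$.

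An optimal table solves a convex program that depends only on $s$, $m$ and $\kappa$.

> **Algorithm 1: TableSampling**
> 1. Draw $y_1,\dots,y_s$ independently from $Q$ and encode them.
> 2. Independently mark each $y_l$ heavy with probability $(w(y_l)-1)/(\kappa-1)$, and light otherwise.
> 3. Let $J$ be the number of heavy marks. Draw $i$ with probability $c_{J,i}$.
> 4. Choose $i$ heavy positions and $m-i$ light positions uniformly without replacement. Return their targets in random order.

**Proposition 1.** *Under Assumption 1, Algorithm 1 has error at most $\operatorname{err}(c)$. For $m=1$ and every $s$, the minimax error of $s$-call samplers over all instances satisfying Assumption 1 is exactly $\epsilon_{s,1}(\kappa)$.*

**Remark 1.** Knowing $Z$ would reveal $p=(\mathbb E_Qw-1)/(\kappa-1)$. For $m=1$, a table chosen for this $p$ can return a heavy mark with any probability in $[p^s,1-(1-p)^s]$. This interval contains $F(p)$ once $s\ge\kappa$, because $F(p)\ge p$ and $1-F(p)\ge(1-p)^\kappa$. The error would then be zero.

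### 3.2 The Error Exponent

**Definition 3 (Optimal Exponent).** Let
$$\tau=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad I(u)=\frac{1+u}2\log(1+u)+\frac{1-u}2\log(1-u).$$
Let $\lambda$ be the largest $u\in[0,1]$ with $I(u)\le u\tau$, and set $\rho(\kappa)=\lambda\tau$.

The ratio $I(u)/u$ increases strictly and continuously from $0$ to $\log2$, and $\tau=\log 2$ at $\kappa=9$. So $\rho$ is continuous and has two regimes:

- For $\kappa\le9$, we have $\lambda=1$ and $\rho=\tau$.
- For $\kappa>9$, $\lambda$ is the unique root of $I(\lambda)=\lambda\tau$ in $(0,1)$.

**Proposition 2.** *For each $\kappa>1$ and $m\ge1$ there is $C=C(\kappa,m)$ such that, for all $s\ge m$,*
$$\epsilon_{s,m}(\kappa)\le C\,s^{C(m-1)}e^{-\rho(\kappa)s}.$$
*In particular, $\epsilon_{s,1}(\kappa)\le Ce^{-\rho(\kappa)s}$.*

The idea is easiest to see for $m=1$. Rejection sampling that falls back on a fresh proposal has output law $(1-R(p))P+R(p)Q$, where $R(p)$ is its failure probability. This is a polynomial that equals $1$ at the root of $W$. A table can realize the same law for other polynomials with that property, including ones that change sign.

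A Chebyshev polynomial of degree $us$, normalized at the root of $W$, has size about $e^{-u\tau s}$ on $[0,1]$. It perturbs the table entries by about $e^{(I(u)-u\tau)s}$. For $\kappa\le9$ we can use almost the full degree. For $\kappa>9$, keeping the entries in $[0,1]$ limits the degree to about $\lambda s$.

### 3.3 A Matching Lower Bound

The hard instances have a cache that is slightly stale. Take $n$ targets with hidden signs $\xi_y\in\{\pm1\}$, a scalar parameter $\phi$, and $\beta\ge2a$. Set
$$f_\theta(x)=(1,0),\qquad f_\phi(y)=(\xi_y\sin M\phi,\ \cos M\phi).\tag{1}$$
These encoders have unit norm, are $M$-Lipschitz, and satisfy $|\nabla g|\le\beta M$. The cache was built at $\phi=0$, so $\hat g=0$ and the index reveals nothing about $\xi$. The current parameter has $M\phi=\arcsin(a/\beta)$, so $g(y)=a\xi_y$ and Assumption 1 holds.

**Proposition 3.** *Let $n\ge2(s+1)^2$. Every $s$-call sampler has error at least $e^{-(s+1)\rho(\kappa)}/(6\kappa^2)$ on some instance (1).*

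Propositions 1–3 give our main result.

**Theorem 1.** *Fix $\kappa>1$. Under Assumption 1, the minimax error of drawing one negative with $s$ encoder calls is $\Theta(e^{-\rho(\kappa)s})$. For any fixed number of negatives it is $e^{-\rho(\kappa)s+O(\log s)}$.*

### 3.4 Gradient Bias

If $y$ comes from a sampler with error $\epsilon$, then $\nabla g(y)$ estimates $\nabla\log Z$ with bias at most $2\beta M\epsilon$ (Monath et al., 2023, §3.4). Algorithm 1 therefore gives an estimator of norm at most $\beta M$ and bias $O(\beta Me^{-\rho s})$. Signed weights and control variates cannot improve this by more than a constant while the estimator stays bounded.

**Proposition 4.** *Let $n\ge2(s+1)^2$ and $V\ge1$. Every $s$-call estimator of $\nabla\log Z$ whose norm is at most $V\beta M$ has bias at least $\beta Me^{-(s+1)\rho(\kappa)}/(12\kappa^2V)$ on some instance (1).*

### 3.5 Comparison with Metropolis-Hastings

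Consider the independent Metropolis-Hastings chain that uses $s$ proposals and starts at the first.

**Proposition 5.** *For fixed $\kappa>1$, its worst-case error under Assumption 1 is $e^{-\rho_{\rm MH}s+O(\log s)}$, where $\rho_{\rm MH}=\log\frac\kappa{\kappa-1}$. Moreover,*
$$1<\frac{\rho}{\rho_{\rm MH}}<8,\qquad\lim_{\kappa\to\infty}\frac{\rho}{\rho_{\rm MH}}=8 .$$

| $\kappa$ | 2 | 4 | 9 | 25 | 100 |
|---|---|---|---|---|---|
| Metropolis-Hastings, $\rho_{\rm MH}$ | 0.693 | 0.288 | 0.118 | 0.0408 | 0.0101 |
| Optimal, $\rho$ | 1.763 | 1.099 | 0.693 | 0.295 | 0.0784 |
| Ratio | 2.5 | 3.8 | 5.9 | 7.2 | 7.8 |

**Table 1: Error exponents.** The ratio is the saving in encoder calls as the required worst-case error tends to zero.

## 4 SAMPLING WITHOUT A KNOWN ERROR BOUND

Metropolis-Hastings does not need to know $a$. This matters when the cache is updated by regression and no bound is certified. We can have the same property by reading the range of the errors off the proposals. Let $r(y)=g(y)-\hat g(y)$.

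> **Algorithm 2: AdaptiveTableSampling**
> 1. Draw $y_1,\dots,y_s$ independently from $Q$ and encode them.
> 2. Let $i$ and $j$ be the smallest and largest values of $\lfloor s\,r(y_l)\rfloor$.
> 3. Run steps 2–4 of Algorithm 1 on these proposals, with weights $e^{r(y)-i/s}$ and an optimal table for the ratio $e^{(j+1-i)/s}$.

The observed range can miss the true range with constant probability. The errors this causes cancel, up to an exponentially small remainder.

**Proposition 6.** *Let $\kappa>1$ be any number with $\max r-\min r\le\log\kappa$. Algorithm 2, which is not given $\kappa$, has error at most*
$$4(s\log\kappa+2)^2\,\epsilon_{s,m}(\kappa e^{2/s}).$$
*For fixed $\kappa$ and $m$, this is at most $e^{-(\rho(\kappa)-o(1))s}$.*

## 5 RELATED WORK

**Negative Mining.** Rawat et al. (2019) bound the bias of sampled softmax in terms of its proposal. Lindgren et al. (2021) analyze stale caches, and Monath et al. (2024) learn to correct them. These works concern the quality of the proposal. We hold the proposal fixed and optimize its use.

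**Selecting from Independent Proposals.** The convergence of independent Metropolis-Hastings is well understood (Liu, 1996; Mengersen and Tweedie, 1996; Deligiannidis et al., 2024). Cardoso et al. (2022) obtain exponentially small bias by iterated resampling. Block and Polyanskiy (2023) study minimax selection under divergence constraints. Closest to our work are Shin et al. (2026), who also give a parameter-free rule, and Kurennoy et al. (2026). Both find the exact minimax error under a one-sided ratio bound. Under Assumption 1 their guarantees give the exponent $\rho_{\rm MH}$, which we improve for every $\kappa$.

**Interval Weights.** Zhang (2026) also considers weights known to lie in intervals, motivated by quantized indexes. That work requires exact samples and studies expected cost and the number of batches. We impose a hard budget and study the error.

**Polynomial Methods.** Bernstein coefficients are the standard tool for Bernoulli factories, which simulate a function of an unknown coin (Keane and O'Brien, 1994). Nacu and Peres (2005) connect exponential tails in that setting to analyticity. Vinayak et al. (2019) bound the Bernstein coefficients of Chebyshev polynomials, and Bogdanov et al. (2019) study related tradeoffs between degree and coefficient size. Our lower bound uses symmetrization and Markov's inequality as in Nisan and Szegedy (1994). Polyanskiy et al. (2017) use the three-lines theorem to trade bias against coefficient size. We borrow these tools. The contributions here are the sampler, the exponent $\rho$, and the bounds that match up to a constant.

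## 6 CONCLUSION

For an index with logit errors in $[-a,a]$, the best worst-case sampling error after $s$ encoder calls is $\Theta(e^{-\rho(e^{2a})s})$, with constants depending on $a$. One batch of proposals and a lookup table attain it. This improves the exponent of Metropolis-Hastings by a factor of up to eight. Under a fixed budget, a better worst-case exponent requires more information about the logits than such an index provides.

---

# Supplemental Material

## A OPTIMAL SAMPLES FROM THE SOFTMAX DISTRIBUTION

### A.1 Notation and Elementary Facts

A polynomial of degree at most $N$ has a unique expansion $A=\sum_jA_jb_{N,j}$. We call the $A_j$ its *degree-$N$ coefficients*.

We view polynomials as functions of $p$ or of $z=1-2p$ interchangeably. The *height* $t\ge0$ of a complex point is defined by
$$\cosh t=|p|+|1-p| .$$
Equivalently, $z=\cos\zeta$ with $|\operatorname{Im}\zeta|=t$. Height $0$ is the segment $p\in[0,1]$, and each positive height is an ellipse around it. We have $|z|\le\cosh t$ and $|W|\le\kappa\cosh t$. The Chebyshev polynomial, defined by $T_k(\cos\zeta)=\cos k\zeta$, satisfies $|T_k(z)|\le e^{kt}$.

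The root of $W$ is $p_0=-1/(\kappa-1)$. It corresponds to $z_0=\frac{\kappa+1}{\kappa-1}=\cosh\tau$, so it has height $\tau$.

Let $u=\tanh t$. The Kullback-Leibler divergence between coins of bias $\frac{1+\lambda}2$ and $\frac{1+u}2$ equals $I(\lambda)-\lambda t+\log\cosh t$. Pinsker's inequality and $I(\lambda)\le\lambda\tau$ give
$$\lambda(t-\tau)-\log\cosh t\le-\tfrac12(\lambda-u)^2.\tag{2}$$

For $\kappa>9$, put $t_*=\operatorname{artanh}\lambda$. The divergence vanishes at $t_*$. Also, $\lambda\tau=I(\lambda)=\int_0^\lambda\operatorname{artanh}u\,du\le\lambda t_*/2$ by convexity. Hence
$$\log\cosh t_*=\lambda(t_*-\tau),\qquad t_*\ge2\tau.\tag{3}$$

### A.2 Proofs for §3.1: Sampling with a Lookup Table

**Proof of Proposition 1.** *Upper bound.* Let $\tilde Q$ be the law of a proposal together with its mark. Give a marked proposal weight $\tilde w=\kappa$ if it is heavy and $\tilde w=1$ otherwise. Since $\mathbb E[\tilde w\mid y]=w(y)$, the law $\tilde P\propto\tilde w\tilde Q$ has marginal $P$.

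Let $p=\tilde Q(\text{heavy})$. Then $\tilde P(\text{heavy})=F(p)$, and $\tilde P$ and $\tilde Q$ agree conditionally on the mark. Steps 3 and 4 look only at marks. Conditionally on $i$, the marked output therefore has the law of $\tilde P^{\otimes m}$ conditioned on having $i$ heavy marks. The error is at most the distance between the two laws of $i$, which is at most $\operatorname{err}(c)$.

*Symmetrization.* Consider any $s$-call algorithm with a bounded real output on the instances (1), with $n\ge s$. Call $y$ heavy if $\xi_y=1$. A call reveals only the sign of its target. By padding, we may assume that exactly $s$ distinct targets are evaluated.

Let $np$ be an integer, and choose $\xi$ uniformly among the sign vectors with $np$ heavy targets. Whichever new target the algorithm picks, the answer is a draw without replacement. So the answer string is independent of the algorithm's random seed. Given its number $J$ of heavy answers, it is uniformly ordered.

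The output is a function of the seed and the answers. Thus $c_j=\mathbb E[\text{output}\mid J=j]$ does not depend on $p$, and the expected output is
$$B(p)=\sum_{j=0}^sc_j\binom sj\frac{(np)_j\,(n-np)_{s-j}}{(n)_s},\tag{4}$$
where $(v)_j=v(v-1)\cdots(v-j+1)$.

*Lower bound.* Take a sampler with $m=1$ and worst-case error $\epsilon$. Apply (4) to the indicator that it returns a heavy target. Then $|B(p)-F(p)|\le\epsilon$ at multiples of $1/n$. Also $c_j\in[0,1]$, $c_0=0$ and $c_s=1$, so $c_{j,1}=c_j$ defines a table.

Sampling with and without replacement differ by at most $s^2/n$ in total variation. The function $\sum_jc_jb_{s,j}-F$ is $(s+\kappa)$-Lipschitz on $[0,1]$. Therefore $\epsilon_{s,1}(\kappa)\le\epsilon+(s^2+s+\kappa)/n$. Let $n\to\infty$. ∎

### A.3 Proofs for §3.2: The Error Exponent

The first lemma turns a signed failure probability into a table.

**Lemma 1.** *Let $N=s-m$. Let $G,R$ be real polynomials of degree at most $N$ with $W^mG+R=1$. If their degree-$N$ coefficients satisfy $G_j\ge|R_j|$ for all $j$, then $\epsilon_{s,m}(\kappa)\le\max_{p\in[0,1]}|R(p)|$.*

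*Proof.* Put $B_i=b_{m,i}\cdot(\kappa^iG+R)$, and let $c_{j,i}$ be its degree-$s$ coefficients. They are nonnegative and vanish unless $i\le j\le N+i$. Since $\sum_iB_i=W^mG+R=1$, they sum to $1$ for each $j$. So $c$ is a table. Using $\kappa^ib_{m,i}(p)=W^mb_{m,i}(F(p))$, we get
$$B_i(p)=(1-R(p))\,b_{m,i}(F(p))+R(p)\,b_{m,i}(p).$$
Hence $\operatorname{err}(c)\le\max|R|$. ∎

The second lemma bounds coefficients by values in the complex plane.

**Lemma 2.** *Let $A$ be a real polynomial of degree at most $N$, and let $0<j<N$. Put*
$$\mu=j/N,\qquad\sigma=2\sqrt{\mu(1-\mu)},\qquad D(\psi)=1-\mu+\mu e^{\mathrm i\psi},\qquad p_\psi=\mu e^{\mathrm i\psi}/D(\psi).$$
*For $0\le\psi<\pi$, the height $t_\psi$ of $p_\psi$ satisfies $\cosh t_\psi=1/|D|$ and $\tanh t_\psi=\sigma\sin(\psi/2)$. Moreover,*
$$|A_j|\le\sigma\sqrt N\int_0^\pi\frac{|A(p_\psi)|}{\cosh^Nt_\psi}\,d\psi .$$

*Proof.* We have $|p_\psi|+|1-p_\psi|=1/|D|$ and $|D|^2=1-\sigma^2\sin^2(\psi/2)$, which give the identities. Next,
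$$D^NA(p_\psi)=\sum_lA_l\,b_{N,l}(\mu)\,e^{\mathrm il\psi}.$$
Extracting the $j$-th Fourier coefficient and using conjugate symmetry gives
$$|A_j|\,b_{N,j}(\mu)\le\frac1\pi\int_0^\pi|D^NA(p_\psi)|\,d\psi .$$
Finally, $b_{N,j}(\mu)\ge(8N\mu(1-\mu))^{-1/2}=1/(\sigma\sqrt{2N})$ (Cover and Thomas, 2006, Lemma 17.5.1), and $\sqrt2<\pi$. ∎

**Proof of Proposition 2.** Throughout, $C$ and $c$ are positive constants that depend only on $\kappa$ and $m$ and may change from line to line. Errors are at most $1$, so we may assume that $s$ is large. Put $N=s-m$ and $d=N-m-1$. Fix $\delta\in(0,\tau)$ so small that
$$\max\{e^\delta,\ (1-1/\kappa)\cosh(\tau+\delta)\}<\cosh(\tau-\delta).\tag{5}$$

*Step 1: rejection sampling as a baseline.* Let $\omega=W/\kappa$, so that $1-\omega=(1-1/\kappa)(1-p)$. Define
$$R^0=\sum_{i<m}b_{N,i}(\omega),\qquad G^0=\kappa^{-m}\sum_{l=0}^{N-m}\binom{l+m-1}{l}(1-\omega)^l .$$
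In $N$ trials with success probability $\omega$, the probability of fewer than $m$ successes is $R^0$. Summing over the time of the $m$-th success shows that the complementary probability is $W^mG^0$. So $W^mG^0+R^0=1$.

Each $(1-p)^l$ has nonnegative degree-$N$ coefficients, and the term $l=0$ gives $G^0_j\ge\kappa^{-m}$. At height $t$,
$$|R^0|\le Cs^{m-1}\big((1-1/\kappa)\cosh t\big)^N.\tag{6}$$

*Step 2: the Chebyshev remainder.* Let $k=\lfloor\lambda d\rfloor-h$, where the integer $h\in[0,\lambda d/2]$ is chosen in Step 5. Set
$$K(z)=\begin{cases}1,&\kappa\le9,\\ \cosh^2t_*-z^2,&\kappa>9,\end{cases}\qquad\Phi(z)=\frac{T_k(z)K(z)}{T_k(z_0)K(z_0)} .$$
The factor $K$ prevents a loss of a power of $s$ in Step 4. By (3), the zeros $\nu$ of $\Phi$ are at distance at least $c$ from $z_0$.

Let $S$ be the Taylor polynomial of degree $m-1$ of $1/\Phi$ at $z_0$. The product
$$\frac1{\Phi(z)}=\prod_\nu\Big(1+\frac{z-z_0}{z_0-\nu}\Big)^{-1}$$
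has at most $s$ factors. Hence $|S(z)|\le Cs^{m-1}\cosh^{m-1}t$.

Put $R=\Phi S$, which has degree at most $N$. Since $1-R$ vanishes to order at least $m$ at $z_0$, the quotient $G=(1-R)/W^m$ is a polynomial. From $T_k(z_0)=\cosh k\tau\ge e^{k\tau}/2$ we get
$$|R(z)|\le Cs^{m-1}e^{k(t-\tau)}\,|K(z)|\cosh^{m-1}t.\tag{7}$$

*Step 3: a pointwise bound.* Let $A$ be either $R$ or $G-G^0=(R^0-R)/W^m$. We claim that
$$\frac{|A(z)|}{\cosh^Nt}\le Ce^{-cs}+Cs^{m-1}e^{-h\delta}\,\Gamma(z)\,\mathbf 1\{t\ge\tau+\delta\},\tag{8}$$
where
$$\Gamma(z)=\frac{|K(z)|}{\cosh^2t}\Big(\frac{e^{\lambda(t-\tau)}}{\cosh t}\Big)^d .$$
When $|t-\tau|\ge\delta$ we have $|W|\ge c$, so $|A|\le C(|R|+|R^0|)$. By (6), $R^0$ then contributes at most $Ce^{-cs}$ to (8). There are three ranges.

- If $t\le\tau-\delta$, then (7) gives $|R|\le Cs^{m-1}e^{-k\delta}\le Ce^{-cs}$.
- If $t\ge\tau+\delta$, use (7) with $e^{k(t-\tau)}\le e^{-h\delta}e^{\lambda d(t-\tau)}$ and $N=d+2+(m-1)$.
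- If $|t-\tau|<\delta$, apply the maximum principle to the polynomial $A$ inside the ellipse of height $\tau+\delta$. By (6) and (7), $|A|$ is at most $Cs^{m-1}$ times the $N$-th power of the left side of (5). Dividing by $\cosh^Nt\ge\cosh^N(\tau-\delta)$ leaves at most $Ce^{-cs}$.

*Step 4: integrating the bound.* We show that, uniformly in $0<j<N$,
$$\sigma\sqrt N\int_0^\pi\Gamma(1-2p_\psi)\,d\psi\le C.\tag{9}$$
Write $u=\tanh t_\psi=\sigma\sin(\psi/2)$ and $v=\cos(\psi/2)$. Note that $\pi-\psi\le\pi v$.

If $\kappa\le9$, then $\lambda=1$ and $e^{-\tau}\le\frac12$. Since $1-u\ge v^2/2$,
$$\Gamma\le\Big(\frac{1+u}2\Big)^d\le e^{-dv^2/4}\le e^{-d(\pi-\psi)^2/(4\pi^2)} .$$
This gives (9).

If $\kappa>9$, note that $z=1-2p_\psi$ satisfies $z^2D^2=D^2-\sigma^2e^{\mathrm i\psi}$. Therefore
$$U(\psi):=(1-\lambda^2)K(z)D^2=\lambda^2D^2+(1-\lambda^2)\sigma^2e^{\mathrm i\psi}.$$
Here $U(\pi)=\lambda^2-\sigma^2$ and $|U'|\le2$. Since $0\le\sigma-u\le v$,
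$$|U(\psi)|\le2|\lambda-\sigma|+2(\pi-\psi)\le2|\lambda-u|+9v .$$
Combining this with (2) and $|D|=1/\cosh t_\psi$ gives
$$\Gamma\le C\,(|\lambda-u|+v)\,e^{-d(\lambda-u)^2/2}.$$
The term containing $|\lambda-u|$ is at most $C/\sqrt d$ pointwise. For the term containing $v$, substitute $\sigma v\,d\psi=2\,du$. This leaves a Gaussian integral of size at most $C/\sqrt d$, and (9) follows.

*Step 5: positivity.* By Lemma 2, (8) and (9), every degree-$N$ coefficient of $R$ and of $G-G^0$ has absolute value at most
$$C_1\sqrt s\,e^{-cs}+C_1s^{m-1}e^{-h\delta},$$
where $C_1\ge1$ does not depend on $h$. For $j=0$ and $j=N$ this follows directly from (8), since those coefficients are the values at $p=0$ and $p=1$.

Choose $h=\lceil\delta^{-1}\log(4C_1\kappa^ms^{m-1})\rceil$. For large $s$ we have $h\le\lambda d/2$, and the bound above is at most $\kappa^{-m}/2$. Thus $G_j\ge\kappa^{-m}/2\ge|R_j|$. Lemma 1 and (7) at height $0$ now give
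$$\epsilon_{s,m}(\kappa)\le Cs^{m-1}e^{-k\tau}\le Cs^{(m-1)(1+\tau/\delta)}e^{-\lambda\tau s}.\qquad∎$$

### A.4 Proofs for §3.3 and §3.4: Lower Bounds

**Lemma 3.** *Let $n\ge2(s+1)^2$ and $V\ge1$. Suppose an $s$-call algorithm has output in $[-V,V]$. Suppose that on every instance (1) its expected output is within $\epsilon$ of $F(p)$, where $p$ is the fraction of heavy targets. Then $\epsilon\ge e^{-(s+1)\rho}/(6\kappa^2V)$.*

*Proof.* Take $B$ from (4), with $|c_j|\le V$, and let $E(p)=\kappa p-W(p)B(p)$. This polynomial has degree at most $s+1$. At the root of $W$,
$$|E(p_0)|=\kappa/(\kappa-1)>1 .$$

*At height $0$.* We have $|E|\le\kappa\epsilon$ at multiples of $1/n$ in $[0,1]$. Let $\|E\|$ be the maximum of $|E|$ on $[0,1]$. Markov's inequality gives $|E'|\le2(s+1)^2\|E\|$ there, and each point is within $1/(2n)$ of a multiple of $1/n$. So $\|E\|\le\kappa\epsilon+\|E\|/2$, that is, $\|E\|\le2\kappa\epsilon$.

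*At height $t$.* For complex $v$, we have $|(v)_j|\le|v|(|v|+1)\cdots(|v|+j-1)$. Vandermonde's identity for rising factorials gives
$$|B(p)|\le V\prod_{l=0}^{s-1}\frac{n\cosh t+l}{n-l}\le Ve^{s(s-1)/(n-s)}\cosh^st\le2V\cosh^st .$$
Hence $|E|\le3\kappa V\cosh^{s+1}t$.

*Interpolation.* Fix $t>\tau$. The function $\zeta\mapsto E((1-\cos\zeta)/2)$ is holomorphic and bounded on the strip $0\le\operatorname{Im}\zeta\le t$. Hadamard's three-lines theorem at $\zeta=\mathrm i\tau$ gives
$$1\le(2\kappa\epsilon)^{1-\tau/t}\,(3\kappa V\cosh^{s+1}t)^{\tau/t}.$$
Equivalently,
$$2\kappa\epsilon\ge(3\kappa V\cosh^{s+1}t)^{-\tau/(t-\tau)} .$$
If $\kappa\le9$, let $t\to\infty$ to obtain $2\kappa\epsilon\ge e^{-(s+1)\tau}$. If $\kappa>9$, take $t=t_*$. By (3), $\tau/(t_*-\tau)\le1$ and $(\cosh t_*)^{\tau/(t_*-\tau)}=e^{\lambda\tau}$. Hence $2\kappa\epsilon\ge e^{-(s+1)\rho}/(3\kappa V)$. ∎

**Proof of Proposition 3.** Apply Lemma 3, with $V=1$, to the indicator that the first returned target is heavy. ∎

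**Proof of Proposition 4.** On the instances (1),
$$\nabla\log Z=\beta M\cos(M\phi)\,(2F(p)-1),\qquad\cos(M\phi)\ge\sqrt3/2 .$$
Let $X$ be the estimator. Then $\frac12+X/(2\beta M\cos M\phi)$ lies in $[-2V,2V]$. Its bias as an estimator of $F(p)$ is at most the bias of $X$ divided by $\beta M$. Apply Lemma 3 with $2V$. ∎

### A.5 Proofs for §3.5: Comparison with Metropolis-Hastings

**Proof of Proposition 5.** When $P/Q\le\kappa$, the chain is within $(1-1/\kappa)^{s-1}$ of $P$ after $s-1$ transitions (Mengersen and Tweedie, 1996).

Conversely, on an instance (1) the chain moves from light to heavy with probability $p$, and back with probability $(1-p)/\kappa$. Its error on the heavy set is therefore
$$(F(p)-p)\big((1-p)(1-1/\kappa)\big)^{s-1}.$$
At $p=1/s$ this is $\Omega(s^{-1}(1-1/\kappa)^s)$, which proves the first claim.

Next we show that $\rho\ge\log\cosh\tau$. For $\kappa\le9$ this is immediate. For $\kappa>9$, (3) gives $\rho>(\tau/t_*)\log\cosh t_*$, and $(\log\cosh t)/t$ is increasing. Thus
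$$\rho\ge\log\frac{\kappa+1}{\kappa-1}>\rho_{\rm MH}.$$

Taking $t=2\tau$ in (2) gives $\rho\le\log\cosh2\tau$. With $q=1/\kappa$,
$$\cosh2\tau=\frac{1+6q+q^2}{(1-q)^2}<\frac{(1+q)^6}{(1-q)^2}<(1-q)^{-8}.$$
So $\rho<8\rho_{\rm MH}$.

Finally, let $\kappa\to\infty$. Then $\tau\sim2/\sqrt\kappa$. Since $I(u)\sim u^2/2$ as $u\to0$, we get $\lambda\sim2\tau$. Hence $\rho\sim8/\kappa$, while $\rho_{\rm MH}\sim1/\kappa$. ∎

## B SAMPLING WITHOUT A KNOWN ERROR BOUND

**Proof of Proposition 6.** *Monotonicity.* We first show that $\epsilon_{s,m}$ is nondecreasing. Let $\kappa_1\le\kappa_2$. Run Algorithm 1 with an optimal table for $\kappa_2$ on weights in $\{1,\kappa_1\}$. Let $c_{j,i}$ be the probability that it returns $i$ targets of weight $\kappa_1$ when $j$ proposals have that weight. This is a table. By Proposition 1, its error for the ratio $\kappa_1$ is at most $\epsilon_{s,m}(\kappa_2)$.

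*Decomposition.* Let $i_0$ and $j_0$ be the extreme values of $\lfloor s\,r(y)\rfloor$ over $\mathcal Y$. Then $L=j_0-i_0+1\le s\log\kappa+2$. Every ratio used in step 3 is at most $e^{L/s}\le\kappa e^{2/s}$. Put $\epsilon=\epsilon_{s,m}(\kappa e^{2/s})$.

Fix an event $\mathcal E\subseteq\mathcal Y^m$. Define
$$\mathcal Y_{i,j}=\{y:i\le\lfloor s\,r(y)\rfloor\le j\},\qquad H_{i,j}=Q(\mathcal Y_{i,j})^s\;P(\cdot\mid\mathcal Y_{i,j})^{\otimes m}(\mathcal E),$$
with $H_{i,j}=0$ when $\mathcal Y_{i,j}$ is empty. Let $\chi_{i,j}$ indicate that all $s$ proposals lie in $\mathcal Y_{i,j}$. The indicator that step 2 selects $(i,j)$ is
$$\chi_{i,j}-\chi_{i+1,j}-\chi_{i,j-1}+\chi_{i+1,j-1}.$$

Let $\pi_{i,j}$ be the probability, given proposals in $\mathcal Y_{i,j}$, that the rule for $(i,j)$ returns an element of $\mathcal E$. Take any of the four index pairs $(i',j')$ above for which $\mathcal Y_{i',j'}$ is nonempty. Conditionally on $\chi_{i',j'}=1$, the proposals are independent draws from $Q(\cdot\mid\mathcal Y_{i',j'})$. Their weights lie in the range that the rule for $(i,j)$ expects. The upper bound of Proposition 1 therefore gives
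$$\big|\mathbb E[\chi_{i',j'}\,\pi_{i,j}]-H_{i',j'}\big|\le\epsilon .$$
For an empty set both terms vanish.

*Cancellation.* It follows that the output lies in $\mathcal E$ with a probability within $4L^2\epsilon$ of
$$\sum_{i_0\le i\le j\le j_0}\big(H_{i,j}-H_{i+1,j}-H_{i,j-1}+H_{i+1,j-1}\big).$$
The summand vanishes for $i>j$, so we may sum over the whole square $[i_0,j_0]^2$. The sum then telescopes to $H_{i_0,j_0}=P^{\otimes m}(\mathcal E)$. This proves the first claim.

For any fixed $\kappa'>\kappa$, monotonicity gives $\epsilon\le\epsilon_{s,m}(\kappa')$ for large $s$. Proposition 2 and the continuity of $\rho$ give the second claim. ∎

## C LIMITATIONS

The comparison with Metropolis-Hastings is between worst cases, and the chain may be more accurate on a particular instance. For one negative, the optimal table is minimax at every $s$. The factor of eight, however, is a limit in which first $s$ and then $\kappa$ grows, and we have not optimized the constants in Proposition 2.

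The lower bounds assume a hard budget and the access model of Definition 1. They do not apply to exact rejection sampling with unbounded running time, or to an index that holds the exact current embeddings.

Our bias results concern estimators of $\nabla\log Z$, as does the bias analysis of Monath et al. (2023). We do not analyze the truncated loss in their training algorithm, and we make no claim about retrieval accuracy.
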